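\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\cL{\mathcal{L}}
\def\cD{\mathcal{D}}
\DeclareMathOperator{\Div}{Div}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\dist}{dist}
\newcommand{\av}[1]{\langle #1\rangle}

\title{On the extremal role of the ball in the large coupling limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We compare the ground state energy $\lambda^\kappa$ of a potential well of depth $\kappa^2$ with the Dirichlet ground state energy $\mu$ of the same well. The well is any measurable set with $0<\mu<\infty$ in $\R^n$, $n\geq2$, or in a closed $n$-manifold of nonnegative Ricci curvature. For every $\kappa$ we prove the asymptotically sharp estimate $(\mu-\lambda^\kappa)/\mu\geq 2/(2+\kappa R)$, where $R$ is the radius of the Euclidean ball with Dirichlet eigenvalue $\mu$. Once $\kappa^2/\mu$ exceeds a constant which depends only on $n$, this ball has the largest $\lambda^\kappa$ of all such wells. We also show that, among bounded regular open wells in $\R^n$, the ground state energy and the ground state in the well are both sums of convergent series in $1/\kappa$ exactly for balls of odd dimension.
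\end{abstract}
\maketitle

\section{Introduction}
This article determines how fast the ground state energy of a finite potential well can approach that of the infinite well, when nothing is assumed about the shape. Let $n\geq2$, and let $M$ be either $\R^n$ or a closed connected Riemannian $n$-manifold with $\Ric\geq0$. For a measurable set $\Omega\subset M$ consider the stiff family of forms
\begin{equation}\label{form}
h_\kappa[\phi]=\int_M|\nabla\phi|^2+\kappa^2\int_{M\setminus\Omega}\phi^2,\qquad \phi\in H^1(M).
\end{equation}
Let $\lambda^\kappa(\Omega)$ be the infimum of $h_\kappa$ over the unit vectors of $L^2(M)$. Let $\mu=\mu(\Omega)$ be the infimum over those which vanish almost everywhere outside $\Omega$. We assume $0<\mu<\infty$. For bounded $\Omega$ we have $\lambda^\kappa\uparrow\mu$ as $\kappa\to\infty$. Let $B_R\subset\R^n$ be the ball whose first Dirichlet eigenvalue is $\mu$.

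We prove that for all $\kappa>0$ (Theorem \ref{thmA})
\begin{equation}\label{A}
\frac{\mu-\lambda^\kappa(\Omega)}{\mu}\geq\frac{2}{2+\kappa R}.
\end{equation}
For $\Omega=B_R$ the quotient of the two sides tends to $1$ as $\kappa\to\infty$. At large coupling we solve the extremal problem exactly. There is a constant $K_n$, independent of $\Omega$ and $M$, such that (Theorem \ref{thmB})
\begin{equation}\label{B}
\lambda^\kappa(\Omega)\leq\lambda^\kappa(B_R)\qquad\text{whenever }\kappa^2\geq K_n\,\mu .
\end{equation}
Among bounded subsets of $\R^n$, equality in this range holds only for balls.

The ball is exceptional in a second way (Theorem \ref{thmC}). For a bounded open well in $\R^n$ with $n$ even, $\lambda^\kappa$ is never the sum of a convergent series in $1/\kappa$. For $n$ odd and $\Omega=\operatorname{int}\overline\Omega$, the eigenvalue and the eigenfunction in the well both have such a representation if and only if $\Omega$ is a ball.

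Section \ref{S2} treats the spherical well. Sections \ref{S3} and \ref{S4} supply two opposing estimates, which are combined in Section \ref{S5}. Section \ref{S6} deals with convergent series.

\subsection{A comparison with earlier work}
The earlier results fall into three groups.
\begin{enumerate}
\item \emph{Asymptotics for a fixed well.} Convergence rates and expansions are studied in \cite{DJK,BC,Ag}. Most recently, Hintz and Moser \cite{HM} treated simple eigenvalues of smooth wells to all orders. If $u$ is the normalized Dirichlet ground state, then $\mu-\lambda^\kappa\sim\kappa^{-1}\int_{\partial\Omega}|\nabla u|^2$. The remainders depend on the boundary.
\item \emph{Residual estimates.} Grubi\v{s}i\'c \cite{G1,G2} bounds the relative error from both sides by an approximation defect. The defect has to be evaluated for each well.
\item \emph{Isoperimetric inequalities.} In $\R^n$, rearrangement shows that the ball of the same volume minimizes $\lambda^\kappa$. Inequality \eqref{B} is a bound in the opposite direction. Like the inequality of Kohler-Jobin \cite{KJ}, it compares two energies without reference to volume. The closest result is that of Frank and Larson \cite{FL}. From the Brunn--Minkowski inequality for eigenvalues, which goes back to \cite{BL}, they obtain $\int_{\partial\Omega}|\nabla u|^2\geq2\mu/R$ for Lipschitz sets in $\R^n$. For a fixed smooth well this is the limit $\kappa\to\infty$ of \eqref{A}. It gives no control at any finite $\kappa$.
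\end{enumerate}

Our proof of \eqref{A} and \eqref{B} uses no symmetrization. It has three steps.
\begin{itemize}
\item We maximize a supposed violation over the well and over the coupling. Passing to an extremal counterexample is a device also used in \cite{BDV}.
\item The extremal well satisfies a free boundary inequality, which we derive with arguments of Alt and Caffarelli \cite{AC}. Extremality in the coupling accounts for the whole exterior and bounds an interior $L^2$ norm from above.
\item A Bochner identity for $\log u$ bounds the same norm from below. The overall scheme resembles Weinberger's proof \cite{W} of Serrin's theorem.
\end{itemize}

\subsection{Relationship to Temple--Kato like inequalities}
Our starting point is the model problem of \cite[Section 4]{G1}. It is the operator $-\partial_{xx}+\kappa^2\chi_{[1,\infty)}$ on the half line, with a Dirichlet condition at $0$. There the relative error is bounded below by the squared defect $2/(3+\kappa)$, and it is observed to have a convergent Taylor series in $1/\kappa$.

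This model is the radial part of the unit ball in $\R^3$. Our results say which of its features belong to other wells. The lower estimate holds, in the better form $2/(2+\kappa)$, for \emph{every} well in $\R^3$ with $\mu=\pi^2$. For large $\kappa$ the model has the smallest error of all these wells. The convergent expansion of its eigenpair is peculiar to balls.

\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
$\kappa$ & defect in the model & estimate \eqref{A} & error in the model\\\hline
5 & 0.250 & 0.286 & 0.317\\
10 & 0.154 & 0.167 & 0.176\\
20 & 0.087 & 0.091 & 0.093\\\hline
\end{tabular}
\end{center}

The method of \cite{G1} also enters the proof. The free boundary inequality needs a Temple--Kato like estimate with the residual measured in $H^{-1}$, see \eqref{TK}. The $L^2$ residual would be too large.

\section{Notation and the spherical well}\label{S2}
We use the following notation.
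\begin{itemize}
\item $\lambda(b,\Omega)$ \dots\ the number $\lambda^\kappa(\Omega)$ for $\kappa^2=b$.
\item $j=j_1<j_2<\cdots$ \dots\ the positive zeros of the Bessel function $J_\nu$, $\nu=n/2-1$.
\item $B$; $E(b)$ \dots\ the ball of radius $j$ in $\R^n$, so that $\mu(B)=1$; the number $\lambda(b,B)$.
\item $U(r)$ \dots\ the radial solution of $\Delta U+U=0$ in $\R^n$ with $U(0)=1$.
\item $q$; $d$ \dots\ the functions $q=-U'/U=\sum_i2r/(j_i^2-r^2)$ and $d=j-r$ on $[0,j)$. Primes on functions of $r$ denote $\partial_r$.
\item $\Div_0y=y'+(\frac{n-1}r-2q)y$, \ $\cL_0\psi=\Div_0\psi'$, \ $\av{\psi}_0=\int_BU^2\psi\big/\int_BU^2$.
\item $c$, $C$ \dots\ positive constants. In Sections \ref{S2} and \ref{S3} they depend only on $n$, unless we say otherwise.
\end{itemize}
A function of $r$ is \emph{regular} if it extends to a smooth even function on $[-j,j]$. A family is \emph{uniformly regular} if it is bounded in $C^\infty[-j,j]$. The function $U$ is regular and has a simple zero at $j$. The functions $Uq/r$ and $U^2q'$ are regular and positive. Thus $q$ maps $[0,j)$ increasingly onto $[0,\infty)$, and $1+q\asymp1/d$. We also have
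\begin{equation}\label{ric}
q'+(n-1)q/r=1+q^2 .
\end{equation}

For $b>1$ the number $E(b)<1$ is a simple isolated eigenvalue. It is analytic in $b$ and increases to $1$. If $V$ is the normalized ground state, then
\[
E'(b)=\int_{\R^n\setminus B}V^2,\qquad E-bE'=\int|\nabla V|^2>0 .
\]
With $k^2=E$ and $m^2=b-E$, the matching condition on $\partial B$ is
\begin{equation}\label{match}
k\,q(kj)=m\,K_{\nu+1}(mj)/K_\nu(mj)=m+O(1),
\end{equation}
where $K_\nu$ is the Macdonald function. Hence $1-E(b)\sim2/(j\sqrt b)$ as $b\to\infty$.

\begin{lemma}\label{ball}
For $0<\delta\leq1/2$ put $k=\sqrt{1-\delta}$ and
\[
F(r)=\frac{|U'(j)|\,U(kr)}{U(kj)\,U(r)}.
\]
\begin{enumerate}
\item[(i)] $\cL_0F=\delta F$ and $\av F_0=2/(j\delta)$.
\item[(ii)] There are a number $\bar c=2/(j\delta)+O(\delta)$ and a function $Z\geq0$ such that $F_1:=F-\bar c=(\delta-\cL_0)Z$. The functions $Z$ and $UF_1$ are regular uniformly in $\delta$, and $|F_1-q|\leq C$.
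\item[(iii)] If $b>1$ and $\delta=1-E(b)$, then $\av{F^2}_0=b(1-E')/(E-bE')$.
\end{enumerate}
\end{lemma}
\begin{proof}
Statement (i) follows from Green's formula and Rellich's identity $j|\partial B|U'(j)^2=2\int_BU^2$.

Since $U(kj)=\frac12j|U'(j)|\delta+O(\delta^2)$, the function $H=U\cdot(F-2/(j\delta))$ is analytic in $(r,\delta)$ up to and including $\delta=0$. Its value at $r=j$ is $|U'(j)|$ for every $\delta$. Therefore $Z_0=-\partial_\delta H/U$ is uniformly regular, and $H/U-q$ is uniformly bounded. Differentiating $(\delta-\cL_0)(H/U)=-2/j$ in $\delta$ gives $(\delta-\cL_0)Z_0=H/U$. For (ii) take $Z=Z_0+c_0$ with a large constant $c_0$, and $\bar c=2/(j\delta)-c_0\delta$.

For (iii), differentiate $\lambda(b,tB)=t^{-2}E(t^2b)$ at $t=1$. This gives $bj|\partial B|V(j)^2=2(E-bE')$. On $B$ the functions $V$ and $UF$ are proportional, and $\int_BV^2=1-E'$. Rellich's identity finishes the proof.
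\end{proof}

\section{Defect estimates for Dirichlet eigenfunctions}\label{S3}
\begin{definition}\label{adm}
Let $\delta>0$. A pair $(u,g)$ on $M$ is \emph{$\delta$-admissible} if the following holds. The function $u\geq0$ is Lipschitz and compactly supported, $\int u^2=1$, and $\Delta u+u=0$ on $\Omega=\{u>0\}$. The function $g$ is positive, bounded and smooth on $\Omega$, and
\[
\Delta g+(1-\delta)g\leq0\quad\text{in }\Omega,\qquad \limsup_{u(x)\to0}\big(|\nabla u(x)|-g(x)\big)\leq0 .
\]
\end{definition}
Fix such a pair. Our aim is to bound $\int_\Omega g^2$ from below.

\subsection{The defect}
On $\Omega$ put $w=-\log u$, $P=\nabla w$, $A=\nabla^2w$ and $f=g/u$. Define
\[
\av\phi=\int_\Omega u^2\phi,\qquad \Div X=u^{-2}\operatorname{div}(u^2X),\qquad \cL=\Div\nabla .
\]
Integrability will refer to the probability measure $u^2dx$. We have $\operatorname{tr}A=1+|P|^2$, $\cL w=1-|P|^2$ and $\cL f\leq\delta f$. Differentiating the first identity and commuting derivatives gives Bochner's formula
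\begin{equation}\label{boch}
\nabla^i\nabla_iP-2\nabla_PP=\Ric(P).
\end{equation}

Define $r(x)\in[0,j)$ by $q(r(x))=|P(x)|$. In this way every function of $r$ becomes a function on $\Omega$, and smooth even functions become smooth functions. Since $uq=|\nabla u|$ is bounded, so is $u/d$. Hence every function which is $O(d^{-2})$ is integrable.

Choose an orthonormal frame $e_1,\dots,e_n$ with $P=qe_1$, and set
\begin{gather*}
N=A-\operatorname{diag}(q',q/r,\dots,q/r),\qquad \alpha=N_{11},\\
D_1=\frac{|Ne_1|^2}{q'},\qquad D_2=\frac rq\sum_{i\geq2}|Ne_i|^2+rq\Ric(e_1,e_1).
\end{gather*}
We call $D=D_1+D_2$ the \emph{defect} and write $\cD=\av D$. It vanishes for the Euclidean ball. By \eqref{ric} the symmetric matrix $N$ has trace zero. Therefore $|N|^2\leq n\sum_{i\geq2}|Ne_i|^2$, and
\begin{equation}\label{ND}
d\,|N|^2\leq CD .
\end{equation}

Let $\psi$ be a smooth even and $y$ a smooth odd function on $(-j,j)$, and put $\xi=\psi'/q'$. We claim that
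\begin{gather}
\cL\psi=\cL_0\psi+\ell_\psi\alpha+Q_\psi,\qquad
\ell_\psi=2\Big(\xi'-\frac\xi r\Big),\quad Q_\psi=\xi'D_1+\frac\xi rD_2,\label{chain}\\
\Div(ye_1)=\Div_0y+\frac q{q'}\Big(\frac yq\Big)'\alpha .\label{div}
\end{gather}
Indeed, as a function of $P$, $\psi$ has gradient $\xi e_1$ and Hessian $\operatorname{diag}(\xi'/q',\xi/q,\dots,\xi/q)$. By \eqref{boch},
\[
\cL\psi=\frac{\xi'}{q'}|Ae_1|^2+\frac\xi q\sum_{i\geq2}|Ae_i|^2+\xi q\Ric(e_1,e_1).
\]
Expand in $N$ and use $\sum_{i\geq2}N_{ii}=-\alpha$. The term without $N$ is $\xi'q'+(n-1)\xi q/r^2$, which equals $\cL_0\psi$ by the derivative of \eqref{ric}. This proves \eqref{chain}. Formula \eqref{div} follows because $ye_1$ has the Jacobian $\operatorname{diag}(y'/q',y/q,\dots,y/q)$ with respect to $P$. At points where $P=0$ the coefficients of $\alpha$ vanish, and $D$ and $Q_\psi$ do not depend on the frame.

The next lemma replaces integration by parts. It needs no regularity of $\partial\Omega$.

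\begin{lemma}\label{green}
Let $\phi,z\in C^2(\Omega)$, with $z\geq0$ bounded and $\liminf_{u\to0}u\phi\geq0$. Assume that $\phi(1+q|\nabla z|)$, $\phi\cL z$ and $(\cL\phi)_+$ are integrable. Then $\av{z\cL\phi}\geq\av{\phi\cL z}$.

If $X$ is a $C^1$ vector field with $|X|=O(1/d)$ and $\Div X$ is integrable, then $\av{\Div X}=0$.
\end{lemma}
\begin{proof}
Let $t>0$ be a regular value of $u$. Green's formula for $u\phi$ and $(u-t)z$ on $\{u>t\}$ reads
\[
\Big\langle\Big(1-\frac tu\Big)_+(z\cL\phi-\phi\cL z)\Big\rangle
=\int_{u=t}u\phi z|\nabla u|-\Big\langle\frac tu1_{u>t}\,\phi\,(z+2P\cdot\nabla z)\Big\rangle .
\]
Since $\int_{u=t}|\nabla u|=\int_{u>t}u$ is bounded, the first term on the right has a nonnegative lower limit as $t\to0$. The second tends to $0$ by dominated convergence. On the left we use monotone convergence for the positive and negative parts.

For the last claim, $\av{(1-t/u)_+\Div X}=\av{(t/u)1_{u>t}\,P\cdot X}\to0$.
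\end{proof}

\subsection{The first moment}
The following is a version of the Frank--Larson inequality with a remainder.

\begin{proposition}\label{first}
Every $\delta$-admissible pair satisfies $j\delta\av f\geq2+\cD$. In particular $\cD<\infty$, and $\int_\Omega g^2\geq4/(j\delta)^2$.
\end{proposition}
\begin{proof}
Take $\psi(r)=\int_0^rsq'(s)\,ds$. Then $\xi=r$ and $0\leq\psi\leq jq$. Formula \eqref{chain} gives $\cL\psi=1+q^2+D$. The function $\phi=jf-\psi-w$ therefore satisfies
\[
\cL\phi\leq j\delta f-2-D,\qquad u\phi\geq j(g-|\nabla u|)+u\log u,
\]
and $u\phi$ is bounded. Apply Lemma \ref{green} with $z=1$. Finally, $\int_\Omega g^2=\av{f^2}\geq\av f^2$.
\end{proof}

By \eqref{ND}, $|N|\leq C(d^{-1}+D)$ is integrable as well.

\subsection{The second moment}
The step $\av{f^2}\geq\av f^2$ is not an equality for the ball. To recover the loss, we first show that averages which appear to depend linearly on $N$ are in fact controlled by the quadratic quantity $\cD$.

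\begin{lemma}\label{lin}
Let $U^2a$ and $l$ be regular, with $l(0)=0$. Then
\[
|\av{a+l\alpha}-\av a_0|\leq C\cD .
\]
Here $C$ depends on $n$, $a$ and $l$, and is uniform if $U^2a$ and $l$ are uniformly regular.
\end{lemma}
\begin{proof}
We may assume $\av a_0=0$. The odd function
\[
\eta=r^{1-n}U^{-2}\int_0^rs^{n-1}U^2a\,ds
\]
solves $\Div_0\eta=a$. The integral vanishes at $j$, so $\eta/q$ is regular. Hence $l_1=l-(q/q')(\eta/q)'$ is regular and vanishes at $0$. Put
\[
\beta=\frac{r^2q'}q,\qquad \xi=-\beta\int_r^j\frac{l_1}\beta,\qquad \psi=\int_0^r\xi q',\qquad y=\eta-\xi q' .
\]
The function $r/\beta$ is regular and positive on $[0,j)$, with a simple zero at $j$. It follows that $\xi$ is odd and smooth on $[-j,j]$, and $\xi(j)=0$. Consequently
\[
|Q_\psi|\leq CD,\qquad \psi=O(1+|\log d|),\qquad y=O(1/d),\qquad \cL_0\psi=O(d^{-2}).
\]
By the choice of $\xi$,
\[
\ell_\psi+\frac q{q'}\Big(\frac yq\Big)'=\beta\Big(\frac\xi\beta\Big)'+\frac q{q'}\Big(\frac\eta q\Big)'=l .
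\]
So \eqref{chain} and \eqref{div} add up to
\[
\cL\psi+\Div(ye_1)=a+l\alpha+Q_\psi .
\]
All terms are integrable. Since $u/d$ is bounded, $u\psi\to0$ as $u\to0$. By Lemma \ref{green}, applied to $\pm\psi$ and to $ye_1$, the left side has mean zero.
\end{proof}

\begin{proposition}\label{second}
There is $\delta_n\in(0,1/2]$, depending only on $n$, such that every $\delta$-admissible pair with $\delta\leq\delta_n$ satisfies
\[
\int_\Omega g^2\geq\av{F^2}_0+\cD .
\]
\end{proposition}
\begin{proof}
We use $F,F_1,Z,\bar c$ from Lemma \ref{ball}. For small $\delta$,
\begin{equation}\label{Fsize}
F\asymp\delta^{-1}+d^{-1},\qquad F_1\geq-C .
\end{equation}
The functions $F'/q'=F_1'/q'$ and $Z'/q'$ are odd and uniformly smooth on $[-j,j]$, and the second has a double zero at $j$. Hence $\ell_F$ is uniformly regular, $\ell_F(0)=0$, and
\begin{equation}\label{coef}
|Q_F|\leq CD,\quad|\ell_Z|\leq Cd,\quad|Q_Z|\leq CdD,\quad|\nabla Z|\leq C(1+d^2|N|).
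\end{equation}

Write $f=F(1+s)$, so that $s>-1$. We have no upper bound for $s$, so we truncate it. Let $\theta(s)=s$ for $s\leq0$ and $\theta(s)=\tanh s$ for $s\geq0$. Put
\[
\chi=F\theta(s),\qquad \omega=(1+s)\theta'(s)-\theta(s).
\]
Then $|\chi|\leq F\min(1,|s|)$, $|\omega|\leq C$ and $|\omega-1|\leq C|s|$. Since $\theta$ is $C^2$, increasing and concave,
\[
\cL\chi=\theta'\cL f-\omega\,\cL F+F\theta''|\nabla s|^2\leq\delta\chi-\omega\,(\ell_F\alpha+Q_F).
\]
Moreover $u\chi\geq\min(g-uF,0)$ and $uF-|\nabla u|\to0$ as $u\to0$. So $\liminf u\chi\geq0$.

We apply Lemma \ref{green} with $\phi=\chi$ and $z=Z$. For fixed $\delta$, all functions which it requires to be integrable are $O(d^{-2}+|N|+D)$, by \eqref{Fsize} and \eqref{coef}. As $\cL Z=\delta Z-F_1+\ell_Z\alpha+Q_Z$, the result is
\begin{equation}\label{dual}
\av{\chi F_1}\geq\av{Z\ell_F\alpha}+\av{Z(\omega-1)\ell_F\alpha+\chi\ell_Z\alpha}+\av{Z\omega Q_F+\chi Q_Z}.
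\end{equation}
The first term on the right is at least $-C\cD$, by Lemma \ref{lin}. Since $Fd\geq c$, the modulus of the second integrand is at most
\[
C|Fs|\,d|N|\leq\tfrac14F^2s^2+CD .
\]
The modulus of the third is at most $C(1+Fd)D\leq CD/\delta$.

Next, $0\leq Fs-\chi\leq Fs^2\leq C\delta F^2s^2$, and $F_1\geq-C$. So \eqref{dual} implies
\[
\av{F_1Fs}\geq-\big(\tfrac14+C\delta\big)\av{F^2s^2}-C\cD/\delta .
\]
Now $f-\bar c=F_1+Fs$. For small $\delta$ we obtain, using Lemma \ref{lin} with $a=F_1^2$ and $l=0$,
\[
\av{(f-\bar c)^2}\geq\av{F_1^2}-C\cD/\delta\geq\av{F_1^2}_0-C\cD/\delta .
\]
Together with Proposition \ref{first} this gives
\begin{align*}
\av{f^2}-\av{F^2}_0&=2\bar c\,\big(\av f-\av F_0\big)+\av{(f-\bar c)^2}-\av{F_1^2}_0\\
&\geq\Big(\frac{2\bar c}{j\delta}-\frac C\delta\Big)\cD .
\end{align*}
The bracket is $4/(j\delta)^2-O(1/\delta)$, which exceeds $1$ for small $\delta$.
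\end{proof}

\section{Extremal wells}\label{S4}
Let $b_0>0$. We call $\vartheta\in C^1[b_0,\infty)$ a \emph{comparison function} if $\vartheta\geq0$, $\vartheta-b\vartheta'>0$, and $\vartheta(b)\to1$ as $b\to\infty$. We write
\[
\Gamma_\vartheta(b)=\frac{b\,(1-\vartheta'(b))}{\vartheta(b)-b\vartheta'(b)} .
\]

\begin{proposition}\label{comp}
Suppose that $\lambda(b\mu,\Omega)>\mu\,\vartheta(b)$ for some $M$, some well $\Omega\subset M$ with $\mu=\mu(\Omega)\in(0,\infty)$, and some $b\geq b_0$. Then there is $b_*\geq b_0$ with $\delta=1-\vartheta(b_*)>0$, and there is a $\delta$-admissible pair on a closed $n$-manifold with $\Ric\geq0$, such that $\int_{\{u>0\}}g^2<\Gamma_\vartheta(b_*)$.
\end{proposition}

Let $u\geq0$ be a nonconstant, compactly supported function in $H^1(M)$, and let $t=t(u)=\int|\nabla u|^2/\int u^2$. For $\varepsilon\geq0$ and $b\geq b_0$ put
\[
J_\varepsilon(u,b)=\inf_{\|\phi\|_2=1}\Big(\frac1t\int|\nabla\phi|^2+b\int_{\{u=0\}}\phi^2\Big)-\vartheta(b)-\varepsilon t .
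\]
The infimum equals $\lambda(bt,\{u>0\})/t$, and it is at most $1$. We first analyze maximizers of $J_\varepsilon$ and then construct one.

\begin{lemma}\label{max}
Let $(u,b)$ maximize $J_\varepsilon$, with $\|u\|_2=1$, and put $\Omega=\{u>0\}$ and $\lambda=\lambda(b,\Omega)$. Assume that $t(u)=\mu(\Omega)=1$, that $\vartheta(b)\leq\lambda<b$, and that $\delta=1-\vartheta(b)>0$. Then there is $g$ such that $(u,g)$ is $\delta$-admissible and $\int_\Omega g^2\leq\Gamma_\vartheta(b)$. The inequality is strict if $\lambda>\vartheta(b)$.
\end{lemma}
\begin{proof}
\emph{Step 1: variation of the coupling.} The number $\lambda$ is a simple isolated eigenvalue. Its normalized eigenfunction $v$ is positive, bounded and continuous. Put
\[
p=\int_{M\setminus\Omega}v^2,\qquad T=\int|\nabla v|^2=\lambda-bp,\qquad g=\sqrt{b/T}\,v .
\]
Since $\partial_b\lambda=p$ and we are free to increase $b$, maximality gives $p\leq\vartheta'(b)$. In particular $T\geq\vartheta-bp\geq\vartheta-b\vartheta'>0$. The function $p\mapsto(1-p)/(\vartheta-bp)$ is increasing, because $b>\vartheta$. Thus
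\[
\int_\Omega g^2=\frac{b(1-p)}{\lambda-bp}\leq\frac{b(1-p)}{\vartheta-bp}\leq\Gamma_\vartheta(b),
\]
with strict inequality if $\lambda>\vartheta$.

\emph{Step 2: variation of the well.} Let $h$ be the form \eqref{form} with $\kappa^2=b$. For $t$ near $1$ and a set $\Sigma\subset M\setminus\Omega$ of small measure, consider the perturbation
\[
\mathfrak p[\phi]=(t^{-1}-1)\int|\nabla\phi|^2-b\int_\Sigma\phi^2 .
\]
Fix $s>2$ with $H^1\subset L^s$. Then $|\mathfrak p[\phi]|\leq o(1)\|\phi\|_{H^1}^2$ as $t\to1$ and $|\Sigma|\to0$, and
\[
|\mathfrak p(v,\phi)|\leq C\big(|t-1|+|\Sigma|^{1-1/s}\big)\|\phi\|_{H^1}.
\]
Split a unit vector as $\phi=av+\phi_\perp$ with $\phi_\perp\perp v$. We have $h[\phi]-\lambda\geq c\|\phi_\perp\|_{H^1}^2$ and $a^2=1-\|\phi_\perp\|_2^2$. Completing the square gives the Temple--Kato like estimate
\begin{equation}\label{TK}
\inf_{\|\phi\|_2=1}(h+\mathfrak p)[\phi]\geq\lambda+\mathfrak p[v]-C\big(|t-1|^2+|\Sigma|^{2-2/s}\big).
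\end{equation}
The point is that $2-2/s>1$.

Write $\mathfrak a[\phi]=\int(|\nabla\phi|^2-\phi^2)$, so that $\mathfrak a[u]=0$. Let $0\leq\psi\in H^1_0(B_\rho(y))$ and $\Sigma=\{\psi>0=u\}$. We claim that
\begin{equation}\label{out}
-\mathfrak a[u+\psi]\leq(1+o(1))\int_\Sigma g^2\qquad\text{as }\rho\to0,
\end{equation}
uniformly in $\psi$ and for $y$ in a compact set.

We may assume $\mathfrak a[u+\psi]=2\mathfrak a(u,\psi)+\mathfrak a[\psi]<0$. Poincar\'e's inequality then gives $\|\psi\|_{H^1}\leq C\|u\|_{H^1(B_\rho(y))}=o(1)$. So $t=t(u+\psi)<1$ and
\[
1-t=-(1+o(1))\,\mathfrak a[u+\psi]=o(1).
\]
By maximality the left side of \eqref{TK} is at most $\lambda$. Hence
\[
(1-t)T\leq b\int_\Sigma v^2+C\big(|t-1|^2+|\Sigma|^{2-2/s}\big).
\]
This proves \eqref{out}, since $v$ is locally bounded away from zero.

\emph{Step 3: $u$ is Lipschitz.} Since $\mu(\Omega)=1$, we have $\mathfrak a[(u-\tau\phi)_+]\geq0$ for $\tau>0$ and test functions $\phi\geq0$. Letting $\tau\to0$ shows that $\sigma=\Delta u+u$ is a nonnegative measure. In particular $u$ is bounded.

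Apply \eqref{out} with $\psi$ equal to $\rho$ times a standard cutoff function. As $-\mathfrak a[u+\psi]=2\int\psi\,d\sigma-\mathfrak a[\psi]$, we get $\sigma(B_\rho(y))\leq C\rho^{n-1}$ for all small balls.

On a small ball $B_\rho(y)$ write $u=H+G(u\,dx-\sigma)$. Here $H\geq0$ is harmonic and $G$ is the Dirichlet Green operator, whose kernel is at most $C\rho^{1/2}\dist(x,z)^{3/2-n}$. By the bound on $\sigma$, the potential is continuous and its modulus is at most $C\rho$. So $u$ is continuous and $\Omega$ is open. In $\Omega$ we have $\Delta u+u=0$ and $\Delta g+\lambda g=0$.

If $u(y)=0$, then $H(y)\leq C\rho$, and Harnack's inequality gives $u\leq C\rho$ on $B_{\rho/2}(y)$. Thus $u\leq C\dist(\cdot,M\setminus\Omega)$. The interior gradient estimate shows that $u$ is Lipschitz.

\emph{Step 4: the boundary inequality.} It remains to prove that $L=\limsup_{x\to\partial\Omega}|\nabla u|/g$ is at most $1$. Suppose $L>1$, and let $x_i$ realize the upper limit. Let $y_i\in\partial\Omega$ be nearest to $x_i$, at distance $\rho_i\to0$. In normal coordinates at $y_i$ with $x_i=\rho_ie_n$, put
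\[
u_i(z)=\frac{u(\rho_iz)}{\rho_i\,g(y_i)} .
\]
A subsequence converges locally uniformly to a function $u_0\geq0$ on $\R^n$. It is $L$-Lipschitz, and harmonic on $\{u_0>0\}$ and on $B_1(e_n)$. Furthermore $u_0(0)=0$ and $|\nabla u_0(e_n)|=L$.

It follows that $u_0>0$ on $B_1(e_n)$. By the strong maximum principle for a directional derivative, $u_0$ is affine on the component of $\{u_0>0\}$ which contains this ball. That component is then a half space, and so $u_0\geq L(z_n)_+$.

Fix $L_1\in(1,L)$ and a small $\eta>0$, and put
\[
\phi(z)=L_1\big(z_n+\eta(nz_n^2-|z'|^2)+\eta/2\big),\qquad z=(z',z_n).
\]
Then $\Delta\phi=2L_1\eta>0$ and $\phi(0)>0$. For small $\eta$ we have $|\nabla\phi|\geq L_2>1$ on the unit ball, and $\phi<L(z_n)_+$ on the unit sphere.

Let $\phi_i(x)=\rho_ig(y_i)\phi(x/\rho_i)$ on $B_{\rho_i}(y_i)$. For large $i$ we have $\Delta\phi_i+\phi_i\geq0$, and $\psi=(\phi_i-u)_+$ is a nonzero element of $H^1_0(B_{\rho_i}(y_i))$. Therefore
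\[
-\mathfrak a[u+\psi]=\mathfrak a[\psi]-2\mathfrak a(\phi_i,\psi)\geq(1-o(1))\int|\nabla\psi|^2 .
\]
Almost everywhere on $\Sigma$ we have $\nabla\psi=\nabla\phi_i$. Hence $\int_\Sigma g^2\leq(L_2^{-2}+o(1))\int|\nabla\psi|^2$. This contradicts \eqref{out}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{comp}]
Choose a compactly supported $u\geq0$ which vanishes outside $\Omega$ and has $t(u)\geq\mu$ close to $\mu$. Since $\lambda(bt,\{u>0\})\geq\lambda(b\mu,\Omega)$, we get $J_0(u,b)>0$.

If $M=\R^n$, we move $u$ to a flat torus of large side $\ell$. Take a partition $\chi_1^2+\chi_2^2=1$ with gradients $O(1/\ell)$, where $\chi_1$ is supported in the fundamental cube and equals $1$ on the support of $u$. On $\R^n$ we have $\lambda(bt,\{u>0\})\leq bt$. The IMS localization formula therefore shows that passing to the torus lowers this energy by at most $O(\ell^{-2})$. So we may assume that $M$ is closed.

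Fix $\varepsilon>0$ so small that $\sup J_\varepsilon>0$. Take a maximizing sequence $(u_i,b_i)$ with $\|u_i\|_2=1$ and $J_\varepsilon(u_i,b_i)\geq\gamma>0$. Then $\vartheta(b_i)\leq1-\gamma$ and $\varepsilon t(u_i)\leq1$, so $b_i$ and $t(u_i)$ are bounded. A constant test function gives $b_i|\{u_i=0\}|\geq\gamma|M|$.

Along a subsequence, $b_i\to b_*$, and $u_i\to u$ weakly in $H^1$, in $L^2$ and almost everywhere. We have $\limsup1_{\{u_i=0\}}\leq1_{\{u=0\}}$ almost everywhere. So $|\{u=0\}|>0$ and $0<t(u)\leq\liminf t(u_i)$. Fatou's lemma, applied for each fixed test function, shows that $(u,b_*)$ is a maximizer.

Rescale the metric so that $t(u)=1$. This changes only the value of $\varepsilon>0$. A nonnegative function which vanishes on $\{u=0\}$ and has $t<1$ would increase $J_\varepsilon$. Hence $\mu(\{u>0\})=1$. The number $\lambda=\lambda(b_*,\{u>0\})$ satisfies $\vartheta(b_*)<\lambda\leq1$, and a constant test function gives $\lambda<b_*$. Lemma \ref{max} applies.
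\end{proof}

\section{Estimates for wells of arbitrary shape}\label{S5}
As before, $M$ is $\R^n$ or a closed connected $n$-manifold with $\Ric\geq0$, and $n\geq2$. The set $\Omega\subset M$ is measurable, $0<\mu=\mu(\Omega)<\infty$, and $R=j/\sqrt\mu$. We abbreviate $S=2/j$.

\begin{theorem}\label{thmA}
For every $\kappa>0$,
\[
\frac{\mu-\lambda^\kappa(\Omega)}\mu\geq\frac2{2+\kappa R}.
\]
For a Euclidean ball the quotient of the two sides tends to $1$ as $\kappa\to\infty$.
\end{theorem}
\begin{proof}
We have to show $\lambda(b\mu,\Omega)\leq\mu\vartheta(b)$ for $\vartheta(b)=\sqrt b/(\sqrt b+S)$. This is a comparison function for any $b_0>0$, with $\vartheta'>0$ and
\[
\vartheta-b\vartheta'=\frac{b+S\sqrt b/2}{(\sqrt b+S)^2}.
\]
Therefore $\Gamma_\vartheta(b)\leq(\sqrt b+S)^2=S^2/(1-\vartheta(b))^2$. If the estimate failed, Proposition \ref{comp} would give a $\delta$-admissible pair with $\int g^2<S^2/\delta^2$. This contradicts Proposition \ref{first}. The last statement follows from \eqref{match}.
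\end{proof}

\begin{theorem}\label{thmB}
There is a constant $K_n$, depending only on $n$, such that
\[
\lambda^\kappa(\Omega)\leq\lambda^\kappa(B_R)\qquad\text{for all }\kappa^2\geq K_n\mu ,
\]
where the right side is computed in $\R^n$. If $\Omega\subset\R^n$ is bounded and equality holds for one such $\kappa$, then $\Omega$ is a ball up to a null set.
\end{theorem}
\begin{proof}
Choose $K_n>1$ with $1-E(K_n)\leq\delta_n$, and take $\vartheta=E$ on $[K_n,\infty)$. By scaling, the claim is $\lambda(b\mu,\Omega)\leq\mu E(b)$. If it failed, Proposition \ref{comp} and Lemma \ref{ball}(iii) would give a $\delta$-admissible pair with $\delta\leq\delta_n$ and $\int g^2<\av{F^2}_0$. This contradicts Proposition \ref{second}.

Now let $\Omega\subset\R^n$ be bounded, with $\mu=1$ and $\lambda(b,\Omega)=E(b)$ for some $b\geq K_n$. Let $u\geq0$ be a normalized minimizer for $\mu(\Omega)$. Then $\mu(\{u>0\})=1$ and
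\[
E(b)=\lambda(b,\Omega)\leq\lambda(b,\{u>0\})\leq E(b).
\]
The infimum in $J_0$ is nonincreasing in $t$, so the inequality just proved gives $J_0\leq0$ on $\R^n$. Thus $(u,b)$ maximizes $J_0$. Lemma \ref{max} and Proposition \ref{second} now force $\cD=0$, that is, $N=0$.

The vector field $re_1$ has the Jacobian $\operatorname{diag}(q',q/r,\dots,q/r)^{-1}A$, which is then the identity. On a component of $\{u>0\}$ we obtain $re_1=x-x_0$, and so $u=cU(|x-x_0|)$. This component must be the whole ball of radius $j$ about $x_0$. Hence $\Omega$ contains that ball up to a null set. Any further set of positive measure would lower $\lambda(b,\cdot)$ strictly, since the ground state of the ball is positive everywhere.
\end{proof}

Proposition \ref{comp} also gives information about shallow wells.

\begin{corollary}\label{bind}
Let $n\geq3$ and let $\Omega\subset\R^n$ be bounded. If $\kappa^2>(1-2/j)\mu$, then the operator defined by $h_\kappa$ has an eigenvalue below its essential spectrum.
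\end{corollary}
\begin{proof}
For $m>0$ put $\vartheta=1-S/(1+m)$ and $b=m^2+\vartheta$. This defines a comparison function on $[b_0,\infty)$ for every $b_0>1-S$. A computation gives
\[
\Gamma_\vartheta=\frac{(1+m)^2\,(m^2+\vartheta)}{m^2+1-S+m(2-3S/2)} .
\]
We have $\vartheta\leq1-S+Sm$ and $S\leq2/\pi<4/5$. Hence $\Gamma_\vartheta\leq(1+m)^2=S^2/(1-\vartheta)^2$. As in Theorem \ref{thmA}, it follows that $\lambda(b\mu,\Omega)\leq\mu\vartheta(b)<b\mu$. The essential spectrum begins at $\kappa^2=b\mu$.
\end{proof}

The ball binds exactly when $\kappa R$ exceeds the first zero of $J_{\nu-1}$. That zero is $j-1+o(1)$ as $n\to\infty$. So the correction $2/j$ in Corollary \ref{bind} is asymptotically optimal in high dimensions.

\section{Convergent expansions}\label{S6}
We call a function of $\kappa$ \emph{analytic at infinity} if, for all large $\kappa$, it is the sum of a convergent power series in $1/\kappa$.

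\begin{theorem}\label{thmC}
Let $\Omega\subset\R^n$, $n\geq2$, be bounded, open and nonempty.
\begin{enumerate}
\item[(i)] If $n$ is even, then $\lambda^\kappa(\Omega)$ is not analytic at infinity.
\item[(ii)] Let $n$ be odd and $\Omega=\operatorname{int}\overline\Omega$. Then $\Omega$ is a ball if and only if $\lambda^\kappa(\Omega)$ and the restriction $v^\kappa|_\Omega\in L^2(\Omega)$ of a suitably normalized positive ground state are both analytic at infinity.
\end{enumerate}
\end{theorem}

Statement (ii) is close in spirit to the rigidity of polynomially integrable bodies \cite{KMY}. Its proof uses the following lemma.

\begin{lemma}\label{ext}
Let $X$ be a connected complex manifold, and let $X_0\subset X$ be a nonempty totally real submanifold of maximal dimension. Let $a(\zeta,m)$ be holomorphic near $X\times\{|m|\geq m_0\}$ and of exponential type at most $\tau(\zeta)$ in $m$, where $\tau$ is continuous. Suppose that for each $\zeta\in X_0$ there is a number $\mathsf h(\zeta)$ such that $e^{-m\mathsf h(\zeta)}a(\zeta,m)$ is holomorphic at $m=\infty$ and not identically zero. Then $\mathsf h$ extends holomorphically to $X$, with $|\mathsf h|\leq\tau$.
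\end{lemma}
\begin{proof}
The set $X'=\{\zeta:a(\zeta,\cdot)\not\equiv0\}$ is the complement of a proper analytic subset, so it is connected. Let $\mathcal V\subset X'\times\C$ consist of the points $(\zeta,z)$ at which all Laurent coefficients of positive index of $e^{-mz}a(\zeta,m)$ vanish. This is an analytic set.

At a point of $\mathcal V$ we have $a(\zeta,m)\sim cm^{-l}e^{mz}$ as $|m|\to\infty$, with $c\neq0$. So $z$ is determined by $\zeta$, and $|z|\leq\tau(\zeta)$. The projection $\mathcal V\to X'$ is therefore injective and proper. By Remmert's theorem \cite{Ch}, the image of an analytic set under a proper holomorphic map is analytic. Our image contains $X_0$, so it is all of $X'$.

Thus $\mathcal V$ is the graph of a continuous function. A continuous function with an analytic graph is holomorphic. Being locally bounded, it extends to $X$ by Riemann's theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmC}]
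Suppose that $\lambda^\kappa$ is analytic at infinity. Then $m=(\kappa^2-\lambda^\kappa)^{1/2}$ is a holomorphic coordinate near $\kappa=\infty$, valid in a neighborhood of $\{|m|\geq m_0\}$. For real $m\geq m_0$ the ground state satisfies
\begin{equation}\label{BS}
v_m=G_m*f_m,\qquad f_m=\kappa^21_\Omega v_m,\qquad G_m(x)=c_n(m/|x|)^\nu K_\nu(m|x|).
\end{equation}

(i) The compact operators $\mathbf A_m=\kappa^21_\Omega G_m1_\Omega$ on $L^2(\Omega)$ are holomorphic on the logarithmic cover of $\{|m|>m_0\}$. For real $m$, the kernel of $1-\mathbf A_m$ is spanned by $v_m|_\Omega$. By the analytic Fredholm theorem, $1-\mathbf A_m$ is invertible nowhere on the cover.

Fix a real $m$. Since $\nu$ is an integer, one turn around the origin changes $\mathbf A_m$ by $\pm2\pi i\mathbf B$. Here $\mathbf B$ has the smooth positive kernel $c_n\kappa^2(m/|x-y|)^\nu I_\nu(m|x-y|)$. Let $\Pi$ be the orthogonal projection onto $v_m|_\Omega$, and put
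\[
\mathbf T=(1-\mathbf A_m+\Pi)^{-1},\qquad W(t)=\det(1-\Pi-t\mathbf{TB}).
\]
Since $\mathbf T(1-\mathbf A_m-t\mathbf B)=1-\Pi-t\mathbf{TB}$, the entire function $W$ vanishes on $2\pi i\mathbb Z$. The $k$th singular value of $\mathbf B$ is $O(k^{-2})$, so $|W(t)|\leq C\exp(C|t|^{1/2})$. By Jensen's formula $W\equiv0$. But $W'(0)=-\operatorname{tr}(\Pi\mathbf B)<0$, a contradiction.

(ii) For a ball in odd dimension, the middle expression in \eqref{match} is a rational function of $m$. The function $1/(kq(kj))$ has a simple zero at $k=1$. So $k$ is holomorphic at $m=\infty$, and hence at $\kappa=\infty$. The same is then true of the eigenvalue $k^2$ and of the eigenfunction $U(kr)$ in the well.

Conversely, assume that the eigenpair is analytic at infinity. After multiplication by a power of $1/m$, we may assume that $f_m$ and $v_m|_\Omega$ vanish to high order at $m=\infty$. In odd dimensions, $G_m(x)$ is $e^{-m|x|}|x|^{2-n}$ times a polynomial in $m|x|$. So $v_m=G_m*f_m$ is defined on $\R^n$ for all $|m|\geq m_0$, and on $\Omega$ it agrees with the given series.

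For an integer $l\geq0$ define
\[
\mathcal W(x,t)=\Big(\int_{\operatorname{Re}m=m_0}-\oint_{|m|=m_0}\Big)e^{mt}m^{-l}v_m(x)\,dm .
\]
For $t>0$, the two integrals agree on every function of $m$ which is holomorphic for $|m|\geq m_0$ and is $O(|m|^{-2})$. We apply this to $f_m$ and to $v_m|_\Omega$. It shows that $\mathcal W$ solves the free wave equation on $\R^n\times(0,\infty)$ and vanishes on $\Omega\times(0,\infty)$.

By Holmgren's theorem \cite[Theorem 8.6.8]{Ho}, a solution which vanishes in a cylinder around $\{y\}\times(0,\infty)$ vanishes for $t>|x-y|$. Hence $\mathcal W=0$ for $t>\varrho(x):=\dist(x,\Omega)$.

For $x\notin\overline\Omega$ both integrals are continuous in $(x,t)$. The first vanishes at $t=\varrho(x)$, because $e^{m\varrho(x)}v_m(x)=O(|m|^{-2})$ for $\operatorname{Re}m\geq m_0$. Therefore
\begin{equation}\label{laur}
\oint_{|m|=m_0}e^{m\varrho(x)}m^{-l}v_m(x)\,dm=0\qquad\text{for all }l\geq0 .
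\end{equation}
In other words, $e^{m\varrho(x)}v_m(x)$ is holomorphic at infinity.

Apply Lemma \ref{ext} to $a(\zeta,m)=v_m(\zeta)$ on a small complex neighborhood of a point outside $\overline\Omega$. It shows that $\varrho$ is real analytic outside $\overline\Omega$. So nearest points in $\overline\Omega$ are unique, and $\overline\Omega$ is convex by Motzkin's theorem.

Let $\mathsf h$ be the support function of $\overline\Omega$, and put
\[
a(\zeta,m)=\int_\Omega e^{m\zeta\cdot y}f_m(y)\,dy .
\]
Let $|\zeta|=1$ be real and $x=s\zeta$, $s\to\infty$. Then $\varrho(x)=s-\mathsf h(\zeta)+o(1)$. Uniformly on $|m|=m_0$,
\[
s^{(n-1)/2}e^{m\varrho(x)}v_m(x)\to c\,m^{(n-3)/2}e^{-m\mathsf h(\zeta)}a(\zeta,m).
\]
By \eqref{laur}, $e^{-m\mathsf h(\zeta)}a(\zeta,m)$ is holomorphic at infinity, and it is positive for real $m$. Lemma \ref{ext} extends $\mathsf h$ holomorphically to the complex sphere $\{\zeta\in\C^n:\zeta\cdot\zeta=1\}$, with $|\mathsf h(\zeta)|\leq C|\zeta|$.

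On any great circle, $\mathsf h$ is thus an entire $2\pi$-periodic function of the angle $\varphi$, of growth $O(e^{|\operatorname{Im}\varphi|})$. Such a function is a trigonometric polynomial of degree at most one. So the even part of $\mathsf h$ is constant on the sphere. Its odd part, extended homogeneously, is linear on every plane through $0$, and hence linear. Therefore $\overline\Omega$ is a ball.
\end{proof}

\section{Conclusion}
In \cite{G1} the lower estimate for the error in the large coupling limit is a quantity to be computed for each well. For ground states we have replaced it by an estimate which depends only on $n$ and $\kappa^2/\mu$. It holds at every coupling, for every measurable well, and also on closed manifolds of nonnegative Ricci curvature. At large coupling the best possible estimate of this kind is the one given by the Euclidean ball.

Two limits of the results should be kept in mind. We have not computed $K_n$, and for $\kappa^2<K_n\mu$ we prove \eqref{A} and Corollary \ref{bind}, but not \eqref{B}. The restriction comes only from Proposition \ref{second}. Theorem \ref{thmC} concerns representation by a convergent series. It does not exclude that the asymptotic series of a smooth well converges to a different function.

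\end{document}
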